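\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\M{\mathcal M}
\def\cl{\operatorname{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Uniform hypothesis testing for stationary processes under adversarial edits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued stationary process has its distribution in one of two families, $H_0$ or $H_1$. Ryabko gave a sufficient condition, and a different necessary one, for the existence of a test whose error probability vanishes uniformly over both families. We solve a more general problem, in which an adversary sees the sample and substitutes, inserts or deletes a fraction $\delta$ of its symbols. For arbitrary families and every $\delta\in[0,1)$, including the critical rate, we give a necessary and sufficient condition for uniform testability. Tests that are linear in word frequencies reach any prescribed error level whenever the condition holds. Ryabko's sufficient condition turns out to guarantee resistance to a positive fraction of edits, and we determine the threshold exactly. If only $H_0$ satisfies his condition, then one test works against every alternative against which any test works.
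\end{abstract}

\section{Introduction}
Let $H_0$ and $H_1$ be two sets of stationary process distributions over a finite alphabet, with no assumptions on memory or mixing. When can one tell from $X_1,\dots,X_n$ which set contains the true distribution, with an error probability that tends to $0$ uniformly over both sets?

Write $W_\rho$ for the ergodic decomposition of $\rho$ and $\cl$ for closure in the distributional distance. According to the main theorem of Ryabko \cite{R14}, for disjoint hypotheses it is sufficient that
\begin{equation}\label{eq:suff}
W_\rho(H_i)=1\quad\text{for all }\rho\in\cl H_i
\end{equation}
for $i=0,1$, and it is necessary that $W_\rho(H_{1-i})=0$ for all $\rho\in\cl H_i$. We replace these two conditions with an exact one, and we do so for a sample that may have been tampered with in a linear number of places.

{\bf Consistency.} An adversary, who knows the test and the whole sample, makes at most $b_n$ edits in $X_1,\dots,X_n$. The permitted edits are either substitutions, or insertions and deletions, or all three. The test receives only the resulting word. We call the hypotheses {\em $\delta$-testable} if, for every budget with $b_n/n\to\delta$, there is a test which the adversary can mislead only with a probability that tends to $0$ uniformly over $H_0\cup H_1$. The problem of \cite{R14} is the case $b_n\equiv0$.

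\noindent{\bf The results.} Let $F(H)$ consist of the stationary distributions that are absolutely continuous with respect to some mixture of elements of $\cl H$. Let $\bar c(\xi,\eta)$ be the least number of edits per symbol in a stationary alignment of the processes $\xi$ and $\eta$; the symbols of both processes are counted, and the two may be read at different speeds. For substitutions, $\bar c$ is half of Ornstein's distance $\bar d$.

\smallskip
\noindent{\bf Theorem.} Let $0\le\delta<1$. Two sets $H_0,H_1$ of stationary distributions are $\delta$-testable if and only if $\bar c(\xi,\eta)>\delta$ for all $\xi\in F(H_0)$ and $\eta\in F(H_1)$. In that case the test can be chosen so that even the probability of being misled at some $n\ge N$ tends to $0$ uniformly as $N\to\infty$.
\smallskip

Under the assumption \eqref{eq:suff} of \cite{R14}, the number $\delta^*=\min_{H_0\times H_1}\bar c$ is positive. Below $\delta^*$, a single linear inequality in word frequencies is a uniformly consistent test. Above $\delta^*$, the worst-case error of every test has upper limit at least $1/2$ (Corollary~\ref{cor}). If \eqref{eq:suff} holds for $H_0$ alone, the criterion takes the form of Ryabko's necessary condition, applied to the $\delta$-neighbourhood of $H_0$, and the test need not depend on $H_1$ (Theorem~\ref{th:one}). We also show that the particular test proposed in \cite{R14} can fail under \eqref{eq:suff}, even with no edits (Proposition~\ref{prop}). The existence assertion of \cite{R14} is nevertheless true, by Corollary~\ref{cor}.

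\noindent{\bf Prior work.} Ergodic decomposition was used to characterize testable hypotheses in \cite{R12,R14}; see also \cite[Chapter~5]{R19}. Topological conditions for non-uniform consistency are given in \cite{DP} for i.i.d.\ data and in \cite{Nobel} for ergodic data. Yao \cite{Yao} recently showed that a uniformly consistent test can be made to control all future errors, by holding its decision fixed between sparse update times. That device is not available here, since the adversary may spend the whole budget on the prefix that such a test reads. These results all concern unedited samples.

The role of convex hulls in testing goes back to Kraft and Le Cam \cite{Kraft}; a version with no domination assumption is due to Larsson, Ruf and Ramdas \cite{LRR}. For $b_n\equiv0$ our criterion can also be deduced from Kraft's theorem by compactness, and we do not regard that case as the contribution of this paper.

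Robust testing for independent data starts with Huber \cite{Huber}. Closest to our setting, Barni and Tondi \cite{BT} showed that the largest distortion under which two memoryless sources remain distinguishable is an optimal transport cost; attacks under both hypotheses are treated in \cite{TMB}. For two fixed distributions, the optimal adversarial risk is likewise a transport cost \cite{BCM,PJ}. From these works we take the idea that couplings are the obstruction to robust testing. The new difficulties are uniformity over arbitrary families with no rate in the ergodic theorem, and the loss of synchronization caused by insertions and deletions. The quantity $\bar c$ is modelled on $\bar d$ (see \cite{GNS}, and \cite{OMN} for its duality theory) and on Feldman's distance $\bar f$, whose connection with induced transformations is classical \cite{Feldman,ORW}. It differs from $\bar f$ already for coin tosses.

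\section{Preliminaries}\label{s:prel}
The alphabet $A$ is finite, $A^*$ is the set of finite words including the empty one, and $|x|$ is the length of $x$. We write $X_{j..k}$ for $X_j,\dots,X_k$. Let $\#(x,B)$ count the occurrences of a non-empty word $B$ in $x$. Its frequency is $\nu(x,B)=\#(x,B)/(|x|-|B|+1)$, or $0$ if $|x|<|B|$. The sets of stationary and of stationary ergodic distributions on $A^\infty$ are $\S$ and $\E$. For a finite measure $\rho$ we write $|\rho|$ for its mass, $\rho(B)$ for the measure of the sequences that begin with $B$, and $\rho(g)=\sum_{B\in A^k}g(B)\rho(B)$ for a function $g$ on $A^k$.

List the non-empty words as $B_1,B_2,\dots$ in order of length. The {\bf distributional distance} \cite{Gray} and its empirical version are
$$
d(\rho,\rho')=\sum_{j\ge1}2^{-j}|\rho(B_j)-\rho'(B_j)|,\qquad
\hat d(x,\rho)=\sum_{j\ge1}2^{-j}|\nu(x,B_j)-\rho(B_j)|,
$$
and $\hat d(x,H)=\inf_{\rho\in H}\hat d(x,\rho)$. The distance $d$ metrizes weak convergence. The set $\S$ is compact, and $\E$ is a dense Borel subset of it \cite{Parth}. We use the ergodic theorem and the maximal inequality \cite{Petersen}: for $\rho\in\S$, $g:A^k\to[0,\infty)$ and $a>0$,
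\begin{equation}\label{eq:max}
\rho\Big(\sup_{n\ge1}\frac1n\sum_{j=1}^n g(X_{j..j+k-1})>a\Big)\le\frac{\rho(g)}a .
\end{equation}

Under any $\rho\in\S$, the word frequencies of $X=(X_1,X_2,\dots)$ converge almost surely to the word probabilities of some $\pi(X)\in\E$. The law $W_\rho$ of $\pi(X)$ is the {\bf ergodic decomposition} of $\rho$, and $\rho=\int\eta\,dW_\rho(\eta)$ \cite{Gray}. Thus $\rho\mapsto W_\rho$ commutes with mixtures, and $\xi\ll\mu$ is equivalent to $W_\xi\ll W_\mu$.

Hypotheses are non-empty subsets of $\S$. Let $K(H)$ be the closed convex hull of $H$, which is the set of all mixtures of elements of $\cl H$, and let
$$
F(H)=\{\xi\in\S:\ \xi\ll\mu\text{ for some }\mu\in K(H)\}.
$$
Call $H\subset\E$ {\bf stable} if it satisfies \eqref{eq:suff}. In this case $H=\cl H\cap\E$ is Borel, and the facts just recalled give
\begin{equation}\label{eq:stable}
K(H)=F(H)=\{\rho\in\S:W_\rho(H)=1\}.
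\end{equation}
Requiring $H\subset\E$ loses nothing: if $H\subset\S$ satisfies \eqref{eq:suff}, then $H\cap\E$ is stable and has the same closed convex hull.

Fix one of three sets of single-symbol {\bf edits}: (S) substitutions; (I) insertions and deletions; (L) all three operations. Let $c(x,y)$ be the least number of edits that turn $x$ into $y$, or $\infty$ if this is impossible. Then $c$ is symmetric, satisfies the triangle inequality, and $c(x,y)\ge|x|-|y|$. By stopping part way along a shortest sequence of edits we get, for integers $p,q\ge0$,
\begin{equation}\label{eq:mid}
c(x,y)\le p+q\ \Longrightarrow\ c(x,z)\le p\text{ and }c(y,z)\le q\text{ for some }z.
\end{equation}

Edits are described by {\bf alignments}. Let $*$ be a blank symbol. The set $\Gamma$ of {\em columns} consists of the pairs $(a,a)$ with $a\in A$; the pairs $(a,a')\in A^2$ with $a\ne a'$, if substitutions are allowed; and the pairs $(a,*)$ and $(*,a)$, if insertions and deletions are allowed. A finite or infinite sequence $u$ of columns has rows $u^0$ and $u^1$, from which we erase the blanks. For finite $u$, let $\kappa(u)$ count the columns with unequal entries. It is classical \cite{WF} that $c(x,y)=\min\{\kappa(u):u^0=x,\ u^1=y\}$. Cutting and concatenating alignments gives
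\begin{equation}\label{eq:split}
c(x,zz')=\min\{c(y,z)+c(y',z'):\ yy'=x\}.
\end{equation}

Let $\M$ be the cone of finite shift-invariant measures on $\Gamma^\infty$, with the weak topology. Its closed subsets of bounded mass are compact. For $U\in\Gamma^\infty$, let $E_i$ be the event that the first column is not blank in row $i$, and put $E=E_0\cap E_1$. For $\lambda\in\M$, Poincar\'e recurrence shows that $U^i$ is infinite almost everywhere on $E_i$. Define
$$
\lambda^i(\cdot)=\lambda(E_i\cap\{U^i\in\cdot\}),\qquad
\ell(\lambda)=|\lambda^0|+|\lambda^1|,\qquad
\kappa(\lambda)=\int\kappa(U_1)\,d\lambda .
$$
The functions $\ell$ and $\kappa$ are linear and continuous. We have $\ell(\lambda)=|\lambda|+\lambda(E)$ and $|\lambda|-\lambda(E)\le\kappa(\lambda)\le|\lambda|$. Hence, for $0\le\delta<1$,
\begin{equation}\label{eq:theta}
\kappa(\lambda)\le\delta\ell(\lambda)\ \Longrightarrow\ |\lambda^i|\ge\lambda(E)\ge\theta|\lambda|,
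\qquad\text{where }\theta=\frac{1-\delta}{1+\delta}.
\end{equation}
Erasing blanks is not defined on all infinite sequences, but it behaves well on invariant measures.

\begin{lemma}[rows of an alignment]\label{l:rows}
The measure $\lambda^i$ is shift-invariant and depends linearly and continuously on $\lambda\in\M$. If $\lambda$ is ergodic, then $\lambda^i$ is a multiple, possibly zero, of an element of $\E$.
\end{lemma}
\begin{proof}
The map $U\mapsto U^i$ carries the first-return map of $E_i$ to the shift. The first-return map preserves the restriction of $\lambda$ to $E_i$, and is ergodic if $\lambda$ is \cite{Petersen}. Linearity is clear. For $B\in A^k$, the event that $E_i$ holds and $U^i$ begins with $B$ is a union of cylinders, so $\lambda\mapsto\lambda^i(B)$ is lower semicontinuous. The sum of these functions over $B\in A^k$ is the continuous function $\lambda(E_i)$. Therefore each of them is continuous.
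\end{proof}

For $\xi,\eta\in\S$ define
\begin{equation}\label{eq:cbar}
\bar c(\xi,\eta)=\min\{\kappa(\lambda):\ \lambda\in\M,\ \ell(\lambda)=1,\ \lambda^0=|\lambda^0|\xi,\ \lambda^1=|\lambda^1|\eta\}.
\end{equation}
The constraints can be met: take $\frac12(\xi\times\eta)$ in model (S), and $\xi$ aligned with a blank row otherwise. By Lemma~\ref{l:rows} and compactness, the minimum exists and $\bar c$ is lower semicontinuous. Also $0\le\bar c\le1$, and $\bar c(\xi,\eta)=0$ exactly when $\xi=\eta$. In model (S), $2\lambda$ ranges over the stationary couplings of $\xi$ and $\eta$, so $\bar c=\bar d/2$.

A {\bf test} is any map $\phi:A^*\to\{0,1\}$. A {\bf budget} is a sequence $b=(b_n)$ of non-negative integers; it has {\em rate} $\delta$ if $b_n/n\to\delta$. The samples on which the adversary can force an error under $H_i$ form the set
$$
V_{i,n}=\{x\in A^n:\ \phi(z)\ne i\text{ for some $z$ with }c(x,z)\le b_n\},
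$$
which we identify with the event $X_{1..n}\in V_{i,n}$. The test is {\bf $b$-uniformly consistent} if $\sup_{\rho\in H_i}\rho(V_{i,n})\to0$ for $i=0,1$. It is {\bf strongly} so if
$$
\lim_{N\to\infty}\ \sup_{\rho\in H_i}\rho\Big(\bigcup_{n\ge N}V_{i,n}\Big)=0,\qquad i=0,1.
$$
Since $\rho(V_{i,n})$ is affine and continuous in $\rho$, its supremum over $H_i$ equals its supremum over $K(H_i)$. The pair $H_0,H_1$ is {\bf $\delta$-testable} if every budget $b$ of rate $\delta$ admits a $b$-uniformly consistent test.

The test is not told the original length $n$. This makes no difference in model (S), or for any of our positive results, but it is used in the impossibility results for models (I) and (L).

\section{Main results}\label{s:main}
Call a test {\em linear} if, for some $L\in\N$ and $f:A^L\to\mathbb R$, it outputs $1$ exactly when $\sum_{B\in A^L}f(B)\nu(z,B)>0$. Both theorems below hold in each of the three edit models.

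\begin{theorem}[uniform testing under edits]\label{th:main}
For $H_0,H_1\subset\S$ and $0\le\delta<1$, the following are equivalent.
\begin{itemize}
\item[(i)] The pair $H_0,H_1$ is $\delta$-testable.
\item[(ii)] Every budget $b$ of rate $\delta$ admits a strongly $b$-uniformly consistent test.
\item[(iii)] For every $\alpha\in(0,1)$ there are $\gamma>0$, $N\in\N$ and a linear test such that, with the budget $\lfloor(\delta+\gamma)n\rfloor$, we have $\rho(\bigcup_{n\ge N}V_{i,n})\le\alpha$ for all $\rho\in H_i$ and $i=0,1$.
\item[(iv)] $\bar c(\xi,\eta)>\delta$ for all $\xi\in F(H_0)$ and $\eta\in F(H_1)$.
\end{itemize}
For $\delta=0$, condition (iv) reads $F(H_0)\cap F(H_1)=\emptyset$, and it is also equivalent to the existence of a uniformly consistent test for unedited samples.
\end{theorem}

In particular, put
$$
\delta^*=\inf\{\bar c(\xi,\eta):\xi\in F(H_0),\ \eta\in F(H_1)\}.
$$
Every budget of rate below $\delta^*$ admits a uniformly consistent test. No budget of rate in $(\delta^*,1)$ does, because it eventually exceeds every budget of smaller rate. If $\delta^*<1$, the pair is $\delta^*$-testable precisely when the infimum is not attained.

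When $H_0$ is stable, both the criterion and the test become simpler. Let
$$
H_0^\delta=\{\eta\in\E:\ \bar c(\xi,\eta)\le\delta\text{ for some }\xi\in H_0\}.
$$
Given a budget $b$ and tolerances $\epsilon_n>0$, define
\begin{equation}\label{eq:psi}
\psi(z)=\begin{cases}
0&\text{if some non-empty $x$ has } c(x,z)\le b_{|x|},\ \hat d(x,K(H_0))\le\epsilon_{|x|},\\
1&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}[one test for all alternatives]\label{th:one}
Let $H_0$ be stable and $0\le\delta<1$. Then $H_0^\delta$ is Borel, and for any $H_1\subset\S$ the pair $H_0,H_1$ is $\delta$-testable if and only if
\begin{equation}\label{eq:nec}
W_\rho(H_0^\delta)=0\quad\text{for all }\rho\in\cl H_1 .
\end{equation}
Moreover, there are $\epsilon_n\to0$, depending only on $H_0$, such that for every budget $b$ of rate $\delta$ the test \eqref{eq:psi} is strongly $b$-uniformly consistent against every $H_1$ that satisfies \eqref{eq:nec}.
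\end{theorem}

Both theorems are proved in Section~\ref{s:proofs}, as are the corollary and the proposition of the next section.

\section{Examples}\label{s:ex}
Every compact subset of $\E$ is stable, and so is the set of all ergodic Markov chains of order at most $k$ \cite{R12}. For two stable hypotheses, which is the situation of the sufficient condition in \cite{R14}, there is a sharp transition.

\begin{corollary}\label{cor}
Let $H_0$ and $H_1$ be disjoint and stable. Then $\delta^*=\min_{H_0\times H_1}\bar c>0$, and for $0\le\delta<1$ the pair is $\delta$-testable if and only if $\delta<\delta^*$. Furthermore:
\begin{itemize}
\item[(a)] If $\delta<\delta^*$, a single linear test is strongly $b$-uniformly consistent for all budgets $b$ of rate $\delta$.
\item[(b)] If $\delta>\delta^*$, then $\limsup_n\max_i\sup_{\rho\in H_i}\rho(V_{i,n})\ge1/2$ for every test and every budget of rate $\delta$.
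\end{itemize}
\end{corollary}

For i.i.d.\ processes $\xi,\eta$ the threshold can be computed. In model (I),
$$
\bar c(\xi,\eta)=\min_{0\le t\le1}\sum_{a\in A}|t\xi(a)-(1-t)\eta(a)| .
$$
Indeed, if $t=|\lambda^0|$ in \eqref{eq:cbar}, then $t\xi(a)-(1-t)\eta(a)$ is the mass of the column $(a,*)$ minus that of $(*,a)$, which gives the lower bound. Equality is obtained with independent columns: give $(a,a)$ the mass $\min\{t\xi(a),(1-t)\eta(a)\}$, and give the excess to $(a,*)$ or $(*,a)$. For coins with biases $p$ and $q$ the result is
$$
\frac{|p-q|}{\max\{p+q,\,2-p-q\}}.
$$
Comparing only words of equal length, as $\bar f$ does, corresponds to $t=1/2$ and gives $|p-q|$. For $p=0.1$ and $q=0.3$, the true threshold is thus $1/8$ rather than $1/5$.

Without stability, the threshold need not be the least value of $\bar c$ between the hypotheses, or even between their closed convex hulls, and the critical rate may be tolerable. Take model (S) and $A=\{0,1\}$. Write $\mathbf 0$ and $\mathbf 1$ for the two constant processes, and let $H_0=\{\mathbf 0\}$. Note that $\bar c(\mathbf 0,\eta)=\eta(1)/2$. Let $\mu$ be the mixture of i.i.d.\ coins with bias uniform on $[1/2,1]$. Let $H_1$ be a sequence of ergodic distributions that converges to $\mu$, each with $\eta(1)>0.7$. Then $\bar c(\mathbf 0,\cdot)\ge0.35$ on $K(H_1)$, whereas by \eqref{eq:nec} the pair is $\delta$-testable exactly when $\delta\le1/4$.

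The same $\mu$ shows that stability cannot be dropped from Theorem~\ref{th:one}. Two disjoint sequences in $\E$ that converge to $\mu$ satisfy \eqref{eq:nec} with $\delta=0$, in either order, because $W_\mu$ has no atoms. They are not testable, since $\mu\in F(H_0)\cap F(H_1)$.

Finally, we explain the convex hull in \eqref{eq:psi}. The test $\phi_{H_0,H_1}$ of \cite{R14} outputs $0$ if and only if $\hat d(x,\cl H_0\cap\E)<\hat d(x,\cl H_1\cap\E)$. Theorem~1 of that paper, in its arXiv version, asserts that this test is uniformly consistent under \eqref{eq:suff}.

\begin{proposition}\label{prop}
There are disjoint stable $H_0,H_1$ for which $\phi_{H_0,H_1}$ is not uniformly consistent, even on unedited samples.
\end{proposition}

The step that fails is the first inequality of Lemma~2 there. A word can be far from a non-convex set $H$ although almost all of its short subwords are close to $H$.

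\section{Proofs}\label{s:proofs}
Write $K_i=K(H_i)$. The first lemma turns condition (iv), which gives no uniform gap, into an inequality valid for all finite words.

\begin{lemma}[a separating inequality]\label{l:cert}
Assume (iv) and let $\alpha\in(0,1)$. There are $\gamma>0$ with $\delta+4\gamma<1$, an integer $k$ and functions $g_0,g_1:A^k\to[0,\infty)$ with the following properties. Put
$$
S_i(x)=\sum_{B\in A^k}g_i(B)\#(x,B),\qquad C=k(\max g_0+\max g_1),\qquad s=\delta+3\gamma .
$$
Then
\begin{gather}
\max_{\mu\in K_i}\mu(g_i)<\alpha\gamma\qquad(i=0,1),\label{eq:small}\\
c(x,y)+S_0(x)+S_1(y)\ge s(|x|+|y|)-C\qquad(x,y\in A^*).\label{eq:sep}
\end{gather}
\end{lemma}

\begin{proof}
Let $Q$ be the compact convex set of triples $(\lambda,\mu_0,\mu_1)\in\M\times K_0\times K_1$ with $|\lambda|\le1$. Let $Q'\subset Q$ be given by $\lambda^0\le\mu_0$ and $\lambda^1\le\mu_1$. These inequalities can be checked on words, so $Q'$ is compact by Lemma~\ref{l:rows}. On $Q'$ we have
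\begin{equation}\label{eq:strict}
\lambda\ne0\ \Longrightarrow\ \kappa(\lambda)>\delta\ell(\lambda).
\end{equation}
Otherwise both $|\lambda^i|$ would be positive by \eqref{eq:theta}, and the distributions $\lambda^i/|\lambda^i|\in F(H_i)$ would violate (iv).

Put $\Phi(t)=\max_{Q'}(t\ell(\lambda)-\kappa(\lambda))$. Taking $\lambda=0$ shows that $\Phi\ge0$. For $\gamma>0$ take a maximizing triple at $t=\delta+4\gamma$, with first entry $\lambda_\gamma$. Every limit point of these triples as $\gamma\to0$ lies in $Q'$ and satisfies $\delta\ell(\lambda)-\kappa(\lambda)\ge0$, so it has $\lambda=0$ by \eqref{eq:strict}. Thus $\ell(\lambda_\gamma)\to0$. Using \eqref{eq:strict} again,
$$
\Phi(\delta+4\gamma)\le4\gamma\,\ell(\lambda_\gamma)=o(\gamma).
$$
Fix $\gamma$ such that $t=\delta+4\gamma<1$ and $\Phi(t)<\alpha\gamma$.

Let $g=(g_0,g_1)$ range over the convex cone of pairs of non-negative functions of finitely many coordinates. For $q=(\lambda,\mu_0,\mu_1)\in Q$ set
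$$
\Psi(q,g)=t\ell(\lambda)-\kappa(\lambda)+\sum_{i=0,1}\big(\mu_i(g_i)-\lambda^i(g_i)\big).
$$
Then $\inf_g\Psi(q,g)$ equals $t\ell(\lambda)-\kappa(\lambda)$ on $Q'$ and $-\infty$ elsewhere. The minimax theorem \cite{Fan} permits exchanging $\max_q$ and $\inf_g$ for a function that is affine in each argument and continuous in $q$, when $q$ ranges over a compact convex set and $g$ over a convex set. Hence $\inf_g\max_q\Psi=\Phi(t)$, and some $g$ satisfies $\Psi(\cdot,g)<\alpha\gamma$ on all of $Q$. Regard $g_0,g_1$ as functions on a common $A^k$.

Setting $\lambda=0$ gives \eqref{eq:small}. If $|\lambda|=1$, then $\alpha\gamma\le\gamma\ell(\lambda)$, and dropping the terms $\mu_i(g_i)\ge0$ gives
\begin{equation}\label{eq:dual}
\kappa(\lambda)+\lambda^0(g_0)+\lambda^1(g_1)\ge s\,\ell(\lambda).
\end{equation}

Inequality \eqref{eq:sep} is trivial if $c(x,y)=\infty$ or both words are empty. Otherwise take an optimal alignment $u$ of $x$ and $y$, and let $\lambda$ be the average of the point masses at the first $|u|$ shifts of $uuu\cdots$. Then $|u|\kappa(\lambda)=c(x,y)$ and $|u|\ell(\lambda)=|x|+|y|$. The number $|u|\lambda^0(g_0)$ is the sum of $g_0$ over the first $|x|$ windows of length $k$ in $xxx\cdots$. All but at most $k-1$ of these lie within the first copy of $x$, so the sum is at most $S_0(x)+k\max g_0$. The same holds for $y$, and \eqref{eq:dual} yields \eqref{eq:sep}.
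\end{proof}

We record two consequences of \eqref{eq:small}. First, by the maximal inequality \eqref{eq:max},
\begin{equation}\label{eq:good}
\rho\big(S_i(X_{1..n})\le\gamma n\text{ for all }n\big)\ge1-\alpha\qquad(\rho\in K_i).
\end{equation}
Second, $\sum_Bg_i(B)\nu(x,B)$ exceeds $\max_{K_i}\mu(g_i)$ by at most a constant times $\hat d(x,K_i)$. So there is $\beta>0$ such that
\begin{equation}\label{eq:near}
\hat d(x,K_i)\le\beta\ \Longrightarrow\ S_i(x)\le\gamma|x| .
\end{equation}

\begin{lemma}[a linear test]\label{l:lin}
In the setting of Lemma~\ref{l:cert} there are a linear test $\phi$ and $N\in\N$ such that $\phi(z)=i$ whenever some word $y$ of length $n\ge N$ satisfies $S_i(y)\le\gamma n$ and $c(y,z)\le(\delta+\gamma)n$.
\end{lemma}

\begin{proof}
In analogy with the $c$-transform of optimal transport, put
$$
D(z)=\inf_{x\in A^*}\big(c(x,z)+S_0(x)-s|x|\big).
$$
Since $c(x,z)\ge|x|-|z|$ and $s<1$, we have $D(z)\ge-|z|$. The choice $x=z$ gives $D(z)\le C|z|$.

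Let $y,z$ be as in the statement. If $i=0$, the choice $x=y$ gives $D(z)\le-\gamma n$. If $i=1$, the triangle inequality and \eqref{eq:sep} give, for every $x$,
$$
c(x,z)+S_0(x)-s|x|\ge sn-S_1(y)-C-c(y,z)\ge\gamma n-C,
$$
so $D(z)\ge\gamma n-C$.

It remains to approximate $D$ by a linear statistic. From \eqref{eq:split} and the bounds $0\le S_0(xx')-S_0(x)-S_0(x')\le C$ we obtain
$$
0\le D(zz')-D(z)-D(z')\le C\qquad(z,z'\in A^*).
$$
Fix an integer $L>4C/\gamma$ and let $|z|\ge2L$. For each $r\in\{0,\dots,L-1\}$, cut $z$ into a prefix of length $r$, consecutive blocks of length $L$, and a suffix shorter than $L$. The sum of $D$ over the blocks differs from $D(z)$ by at most $C(|z|/L+1)+2L(C+1)$. Each window of length $L$ in $z$ is a block for exactly one $r$. Averaging over $r$ gives
$$
\Big|D(z)-\frac1L\sum_{B\in A^L}D(B)\#(z,B)\Big|\le\frac{C|z|}L+C+2L(C+1).
$$
For the words $z$ in question, $(1-\delta-\gamma)n\le|z|\le2n$. So $|z|\ge2L$ for large $n$, and the right-hand side is at most $\gamma n/2$ plus a constant. The linear test with coefficients $f(B)=D(B)$, $B\in A^L$, therefore has the required property.
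\end{proof}

The last lemma combines the comparison of a word with its subwords, which comes from \cite{R12}, with the maximal inequality.

\begin{lemma}[uniform approach to the hull]\label{l:hull}
If $H$ is stable and $K=K(H)$, then for every $\epsilon>0$
$$
\lim_{N\to\infty}\ \sup_{\rho\in K}\rho\Big(\sup_{n\ge N}\hat d(X_{1..n},K)>\epsilon\Big)=0 .
$$
\end{lemma}

\begin{proof}
Write $r(x)=\hat d(x,K)$ and $\tau_L=\sum_{j:|B_j|>L}2^{-j}$. Let $x\in A^n$ and $|B|\le L\le n$. All but at most $2L$ occurrences of $B$ in $x$ lie in exactly $L-|B|+1$ windows of length $L$. Hence $\nu(x,B)$ differs from the average of its values on these $n-L+1$ windows by at most $C_L/n$, where $C_L$ depends only on $L$. Choose a nearest point of $K$ for each window. The average of these points lies in $K$ by convexity, so
\begin{equation}\label{eq:sub}
r(x)\le\frac1{n-L+1}\sum_{j=1}^{n-L+1}r(x_{j..j+L-1})+\tau_L+\frac{C_L}n .
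\end{equation}

Fix $\alpha>0$. For $\rho\in K$ we have $\pi(X)\in H$ almost surely, by \eqref{eq:stable}. Thus $r(X_{1..L})\to0$ almost surely, and also in mean because $r\le1$. The open sets
$$
O_L=\{\rho\in\S:\mathbb E_\rho\, r(X_{1..L})<\alpha\epsilon/3\},\qquad\text{for $L$ with }\tau_L<\epsilon/3,
$$
therefore cover $K$. Take a finite subcover, and then $N$ such that $N\ge L$ and $C_L/N<\epsilon/3$ for each $L$ used. For $\rho\in O_L$, inequalities \eqref{eq:sub} and \eqref{eq:max} bound the probability in the statement by $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(iv)$\Rightarrow$(iii) follows from Lemma~\ref{l:lin} and \eqref{eq:good}, and (ii)$\Rightarrow$(i) is immediate.

\smallskip
(iii)$\Rightarrow$(ii). Let $b$ have rate $\delta$, and let $\gamma_j,N_j,\phi_j$ be given by (iii) for $\alpha=2^{-j}$. Choose $M_1<M_2<\cdots$ such that every $n\ge M_j/2$ satisfies $n\ge N_j$ and $b_n\le(\delta+\gamma_j)n$. Put $\phi(z)=\phi_j(z)$ if $M_j\le|z|<M_{j+1}$, and $\phi(z)=0$ if $|z|<M_1$.

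Fix $J$. Since $\delta<1$, there is $N$ such that for $n\ge N$ every word $z$ within $b_n$ edits of a word of length $n$ satisfies $M_J\le|z|\le2n$. Such a $z$ is passed to some $\phi_j$ with $j\ge J$ and $n\ge M_j/2$. Every error of $\phi$ at a time $n\ge N$ is thus one of the errors of $\phi_j$, for some $j\ge J$, that (iii) controls. Their total probability is at most $\sum_{j\ge J}2^{-j}$, under every distribution of either hypothesis.

\smallskip
(i)$\Rightarrow$(iv). Suppose (iv) fails. Then there are $\mu_i\in K_i$ and a probability measure $\lambda\in\M$ with $\lambda^i\ll\mu_i$ and $\kappa(\lambda)\le\delta\ell(\lambda)$. We construct a budget of rate $\delta$ that defeats every test.

Let $U$ have law $\lambda$, and let $n_i(t)$ count the non-blank symbols in row $i$ of $U_{1..t}$. By the ergodic theorem,
$$
R_t=\frac{\kappa(U_{1..t})-\delta(n_0(t)+n_1(t))}t
$$
converges almost surely to an invariant random variable $R$ with mean $\kappa(\lambda)-\delta\ell(\lambda)\le0$. The invariant event $R\le0$ has positive probability. Conditioning on it preserves stationarity and the relations $\lambda^i\ll\mu_i$, so we may assume that $R\le0$ almost surely.

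Call a column {\em full} if it has no blank, and let $m(t)$ count the full columns of $U_{1..t}$. Since $n_0(t)+n_1(t)=t+m(t)$ and $\kappa(U_{1..t})\ge t-m(t)$, we have
\begin{equation}\label{eq:full}
\liminf_{t\to\infty}m(t)/t\ge\theta>0\quad\text{almost surely.}
\end{equation}
Also $\lambda(E)\ge\theta$ by \eqref{eq:theta}. Let $P=\lambda(\cdot\mid E)$. Under $P$ the law of $U^i$ is at most $\lambda^i/\theta$, so it is absolutely continuous with respect to $\mu_i$.

Choose $t_1<t_2<\cdots$ with $P(\sup_{t\ge t_j}R_t>1/j)\le2^{-j}$. Put $h_t=1/j$ for $t_j\le t<t_{j+1}$, and $h_t=1$ for $t<t_1$. Then $h_t$ decreases to $0$. By the Borel--Cantelli lemma, $P$-almost surely $R_t\le h_t$ for all large $t$. The budget
$$
b_n=\lceil(\delta+h_n)n\rceil
$$
has rate $\delta$. As $n_i(t)\le t\le n_0(t)+n_1(t)$, almost surely for all large $t$ we have
\begin{equation}\label{eq:conf}
\kappa(U_{1..t})\le(\delta+h_t)(n_0(t)+n_1(t))\le b_{n_0(t)}+b_{n_1(t)} .
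\end{equation}

Take any test, and let $I_{i,n}$ be the indicator that the first $n$ symbols of $U^i$ form a word of $V_{i,n}$. By \eqref{eq:conf} and \eqref{eq:mid}, the two rows of $U_{1..t}$ can be edited, each within its budget, into the same word. Whatever the test answers on that word, $I_{0,n_0(t)}+I_{1,n_1(t)}\ge1$.

Sum this inequality over the large $t\le T$ at which the column is full. On these $t$ each map $t\mapsto n_i(t)$ is injective, with values in $\{1,\dots,T\}$. By \eqref{eq:full},
\begin{equation}\label{eq:ces}
\liminf_{T\to\infty}\frac1T\sum_{n=1}^T(I_{0,n}+I_{1,n})\ge\theta\qquad P\text{-almost surely.}
\end{equation}
If the test were $b$-uniformly consistent, then $\mu_i(V_{i,n})\to0$, and absolute continuity would give $P(I_{i,n}=1)\to0$. The expectations of the averages in \eqref{eq:ces} would then tend to $0$, contradicting Fatou's lemma. So (i) fails.

\smallskip
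Finally, let $\delta=0$. Condition (i) covers the zero budget. Conversely, suppose that $\phi$ is uniformly consistent on unedited samples and that $\xi\in F(H_0)\cap F(H_1)$. By absolute continuity, $\xi(\phi(X_{1..n})\ne i)\to0$ for both values of $i$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Let $\Lambda$ be the set of $\lambda\in\M$ such that $|\lambda^1|=1$, $\kappa(\lambda)\le\delta\ell(\lambda)$, and $\lambda^0$ is a multiple of an element of $K_0$. It is closed and convex, and its masses are at most $1/\theta$ by \eqref{eq:theta}. So $Z=\{\lambda^1:\lambda\in\Lambda\}$ is compact and convex. Rescaling in \eqref{eq:cbar} shows that
$$
Z=\{\eta\in\S:\ \bar c(\xi,\eta)\le\delta\text{ for some }\xi\in K_0\}.
$$
By \eqref{eq:stable} and Theorem~\ref{th:main}, the pair is $\delta$-testable if and only if $Z\cap F(H_1)=\emptyset$.

The Borel set $G=Z\cap\E$ contains $H_0^\delta$. Let $\eta=\lambda^1$ with $\lambda\in\Lambda$, and decompose $\lambda=\int\sigma\,dw(\sigma)$ into ergodic probability measures, so that $\lambda^i=\int\sigma^i\,dw(\sigma)$. The measure $\lambda^0$ is carried by $\{\pi\in H_0\}$, and hence so is almost every $\sigma^0$. By Lemma~\ref{l:rows}, almost every $\sigma^0$ is a multiple of an element of $H_0$. The components with $\kappa(\sigma)\le\delta\ell(\sigma)$ have positive $w$-measure. By \eqref{eq:theta} and Lemma~\ref{l:rows}, almost all of them satisfy
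\begin{equation}\label{eq:comp}
|\sigma^1|\ge\theta\quad\text{and}\quad\sigma^1/|\sigma^1|\in H_0^\delta .
\end{equation}
Consequently $W_\eta(G)=\eta(\pi\in G)>0$ for every $\eta\in Z$. If $\eta$ is ergodic, then almost every $\sigma^1$ is carried by $\{\pi=\eta\}$, and \eqref{eq:comp} gives $\eta\in H_0^\delta$. Thus $H_0^\delta=G$ is Borel.

If $\eta\in Z\cap F(H_1)$, then $W_\eta(G)>0$. Hence $W_\mu(G)>0$ for some $\mu\in K_1$, and so $W_\rho(G)>0$ for some $\rho\in\cl H_1$. Conversely, given such a $\rho$, the distribution $\int_G\eta\,dW_\rho(\eta)/W_\rho(G)$ lies in the closed convex set $Z$ and is absolutely continuous with respect to $\rho$. This proves the criterion \eqref{eq:nec}.

We turn to the test. By Lemma~\ref{l:hull} there are $N_1<N_2<\cdots$ such that
$$
\rho\Big(\sup_{n\ge N_j}\hat d(X_{1..n},K_0)>1/j\Big)\le2^{-j}\qquad(\rho\in H_0).
$$
Put $\epsilon_n=1/j$ for $N_j\le n<N_{j+1}$, and $\epsilon_n=1$ for $n<N_1$. Under $H_0$, with probability at least $1-2^{1-J}$, the sample $X_{1..n}$ can itself serve as $x$ in \eqref{eq:psi} for all $n\ge N_J$. In that event no permitted edits cause an error at these times.

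Now let $H_1$ satisfy \eqref{eq:nec}, so that (iv) holds. Fix $\alpha\in(0,1)$ and apply Lemma~\ref{l:cert}. Suppose that a word $y\in V_{1,n}$ satisfies $S_1(y)\le\gamma n$. By \eqref{eq:psi} there is a word $x$, of some length $m$, with $\hat d(x,K_0)\le\epsilon_m$ and $c(x,y)\le b_m+b_n$. Since $m+b_m\ge n-b_n$, the length $m$ is bounded below by a function of $n$ that tends to infinity. So for all $n$ beyond a non-random bound, $S_0(x)\le\gamma m$ by \eqref{eq:near}, and $b_m+b_n\le(\delta+\gamma)(m+n)$. Then \eqref{eq:sep} gives
$$
(\delta+2\gamma)(m+n)\ge(\delta+3\gamma)(m+n)-C,
$$
which is false for $n>C/\gamma$. Hence there is $N$ such that no such $y$ exists for $n\ge N$. By \eqref{eq:good}, $\rho(\bigcup_{n\ge N}V_{1,n})\le\alpha$ for all $\rho\in H_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:stable}, the sets $F(H_i)=K_i$ are compact and disjoint. The lower semicontinuous function $\bar c$ therefore attains a positive minimum $\delta^*$ on $K_0\times K_1$, and Theorem~\ref{th:main} gives the criterion $\delta<\delta^*$. If $\delta^*=1$, every pair attains the minimum. If $\delta^*<1$, then \eqref{eq:nec} fails at $\delta^*$, and stability of $H_1$ gives $H_0^{\delta^*}\cap H_1\ne\emptyset$. In either case $\bar c(\xi_0,\xi_1)=\delta^*$ for some $\xi_i\in H_i$.

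(a) Take the test of Lemma~\ref{l:lin} for $\alpha=1/2$. By Lemma~\ref{l:hull} and \eqref{eq:near}, the probability that $S_i(X_{1..n})\le\gamma n$ for all $n\ge N$ tends to $1$ uniformly on $H_i$. Every budget of rate $\delta$ is eventually at most $(\delta+\gamma)n$, so the claim follows.

(b) Take a minimizer in \eqref{eq:cbar} for $\xi_0,\xi_1$. As in the proof of Theorem~\ref{th:one}, it has an ergodic component $\lambda$ with $\kappa(\lambda)\le\delta^*\ell(\lambda)$ and with each $\lambda^i$ a positive multiple of $\xi_i$. Put $P=\lambda(\cdot\mid E)$ and $n'=\lfloor n|\lambda^1|/|\lambda^0|\rfloor$. For each fixed $j\ge0$, $P$-almost surely,
$$
c\big(U^0_{j+1..j+n},\,U^1_{j+1..j+n'}\big)\le(\delta^*+o(1))(n+n').
$$
In model (S) we have $n'=n$, and this is the ergodic theorem. In the other models, stop $U$ at the first $t$ with $n_0(t)=n$. By the ergodic theorem, $n_1(t)=n'+o(n)$ and $\kappa(U_{1..t})\le(\delta^*+o(1))(n+n')$. The ends of the rows can then be adjusted with $o(n)$ insertions and deletions.

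The bound is eventually below $b_n+b_{n'}$. By \eqref{eq:mid}, the first word is then in $V_{0,n}$ or the second is in $V_{1,n'}$. Let $P_{i,J}$ be the law under $P$ of $U^i$ shifted by an independent $j$, uniform on $\{0,\dots,J-1\}$. We have shown that
$$
\liminf_{n\to\infty}\big(P_{0,J}(V_{0,n})+P_{1,J}(V_{1,n'})\big)\ge1\qquad\text{for every }J.
$$
The law of $U^i$ under $P$ has a density with respect to $\xi_i$. On the two-sided extension of $\xi_i$, the averages of the backward shifts of this density tend to $1$ in $L^1$, by the ergodic theorem. Hence $P_{i,J}\to\xi_i$ in total variation as $J\to\infty$. It follows that $\liminf_n(\xi_0(V_{0,n})+\xi_1(V_{1,n'}))\ge1$, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\rho_p$ be the stationary binary Markov chain that changes its symbol with probability $p$ at each step. Put
$$
H_0=\{\rho_p:0<p\le1/2\}\cup\{\mathbf 0,\mathbf 1\}.
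$$
Its closure adds only $(\mathbf 0+\mathbf 1)/2$, so $H_0$ is stable. Let $\omega$ be the weight in $d$ of the one-letter word $1$, and let $\zeta=\frac34\mathbf 0+\frac14\mathbf 1$. Every $\rho\in H_0$ has $\rho(1)\in\{0,1/2,1\}$, and so $d(\rho,\zeta)\ge\omega/4$. Choose $\eta\in\E$ with $d(\eta,\zeta)<\omega/16$. The set $H_1=\{\eta\}$ is stable and disjoint from $H_0$.

Consider the words $x=0^{n-j}1^j$ with $|j/n-1/4|\le\omega/32$. Uniformly in $j$, we have $\hat d(x,\zeta)\le\omega/32+o(1)$. Thus, for large $n$,
$$
\hat d(x,H_1)<\omega/8<3\omega/16<\hat d(x,H_0),
$$
and the test outputs $1$ on all of these words. There are $(1+o(1))\,\omega n/16$ of them, and under $\rho_{1/n}\in H_0$ each has probability $\frac1{2n}(1-\frac1n)^{n-2}$. The worst-case probability of error therefore has lower limit at least $\omega/(32e)>0$.
\end{proof}

\end{document}
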